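# Self-Correcting Neighbor Lists in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Personalized federated learning can greatly outperform local training when each device has a list of its most similar peers. Errors in these lists appear to be costly, because a device with few samples cannot tell which of its neighbors are wrong. We show that the lists can correct one another. Consider $K$ devices with $n$ samples each and federated smoothness $\beta$. If up to $q$ entries of every list are misplaced, the minimax squared error for each device is of order $\{(nK)^{-2\beta/(2\beta+1)}+(q/K)^{2\beta}\}\wedge n^{-1}$. Whenever this improves on the local rate, it is attained for all smooth, strongly convex losses by an estimator that does not know $q$. Fixed aggregation weights, and all estimators that read only the device's own list, can be polynomially worse. For Gaussian means we also find the exact breakdown point. Any fixed fraction of wrong neighbors below one half leaves the error-free rate unchanged, even when $n=1$, whereas at one half the local rate cannot be improved. The same threshold holds for general losses in average error, up to logarithmic factors.

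**Keywords:** federated learning, neighboring structure, breakdown point, minimax rate

## 1. Introduction

In personalized federated learning, each of $K$ devices estimates its own parameter $\theta_k^*$ from $n$ local samples and hopes to gain by pooling data with similar devices. Zhao, Wang, and Lin (2023) quantified this gain. They suppose that device $k$ has a list $\pi(k,1),\dots,\pi(k,K)$ of all devices such that

$$\|\theta^*_{\pi(k,j)}-\theta_k^*\|\le C(j/K)^\beta\quad\text{for all }k,j,\tag{1}$$

and call $\beta$ the *federated smoothness*. Their estimator, FedKNN, pools the empirical risks of the first $m$ devices on the list:

$$\widehat\theta_k^{(m)}=\arg\min_\theta\frac1m\sum_{j=1}^m\widehat L_{\pi(k,j)}(\theta).$$

With the best $m$, its squared error is of order $\psi\wedge n^{-1}$, where

$$\psi=(nK)^{-2\beta/(2\beta+1)}.$$

They also show that without $\pi$ the local rate $1/n$ cannot be improved.

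In practice the lists come from proxies such as location or social ties, and they contain mistakes. Zhao et al. left the effect of such mistakes open, and a first look is discouraging. If a fraction $\alpha$ of the neighbors are wrong, FedKNN can have a bias of order $\alpha$ however large $K$ is. Testing the neighbors one at a time reveals only gaps larger than $n^{-1/2}$. Treating them as outliers helps little: for fixed $n$ and Gaussian data, the best robust estimators converge at a rate that is logarithmic in $m$ (Kotekal and Gao, 2025).

All of this reasoning, like FedKNN itself, reads one list at a time. Yet $\pi$ is a table of $K$ lists, and a wrong neighbor of device $k$ is itself a device with a mostly correct list. This suggests a question that does not seem to have been asked: *Can the neighbor lists correct one another?*

At the two extremes there is nothing to gain. If the lists are exact, a device's own list already gives the minimax rate, and if they are arbitrary, no list is of use. In between, the problem is circular. To discard a wrong neighbor we need a good estimate of its parameter, and for that we must first discard its own wrong neighbors.

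In this paper we resolve the circularity by a contraction argument. Our contributions are as follows.

- In Section 3 we introduce FedPrune, which alternates weighted M-estimation with discarding half of the neighbors. Its bias depends on a *quantile* of the distances to the neighbors, where that of a weighted M-estimator depends on their mean square.

- In Section 4 we allow $q$ misplaced entries in each list and show that the minimax rate is $\{\psi+(q/K)^{2\beta}\}\wedge n^{-1}$. The cases $q=0$ and $q=K$ are the two settings of Zhao et al. We also show that both the other devices' lists and data-dependent weights are needed to attain this rate.

- In Section 5 we require only a fraction $1-\alpha$ of each neighborhood to be correct. For Gaussian means, a voting procedure attains the rate $\psi\wedge n^{-1}$ for every device and every $\alpha<1/2$, with no logarithmic loss. At $\alpha=1/2$ the rate jumps to $1/n$. We extend the threshold to general losses in average error.

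### 1.1. Related Work

**Imperfect similarity information.** Apart from Zhao et al. (2023), the closest work is that of Wang et al. (2022), who apply the fused lasso on a graph that may contain wrong edges. Their bound has a term proportional to the number of wrong edges, and they propose multiple testing to remove them. Hanneke and Kpotufe (2022), Blanchard et al. (2024), and Chakraborty and Maity (2026) study the cost of not knowing which tasks are similar. We consider lists that are wrong in a constant fraction of places, with local samples too small to check an individual entry.

**Robust aggregation.** When a fraction $\alpha$ of the tasks supply arbitrary data, a squared error of order $\alpha^2/n$ is unavoidable; see Duan and Wang (2023) and Tian et al. (2026) for this model. Our wrong neighbors supply honest data, so a single list corresponds to the milder model of mean-shift contamination. There, consistency is possible but logarithmically slow (Carpentier et al., 2021; Kotekal and Gao, 2025; Diakonikolas et al., 2025). We show that a barrier of this kind remains for one list and disappears when all lists are used.

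**Iterative reweighting.** Selecting neighbors by comparing current estimates and then averaging the raw data again goes back to adaptive weights smoothing (Polzehl and Spokoiny, 2000). Discarding the farthest peers is also used in robust decentralized optimization (Farhadkhani et al., 2023). FedPrune builds on these ideas. What is new is the guarantee that iteration removes the effect of adversarial list errors from the rate.

## 2. Preliminaries

### 2.1. Notation

We write $[K]=\{1,\dots,K\}$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, and $a_+=a\vee0$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. Constants hidden in $\lesssim$, $\gtrsim$, and $\asymp$ may depend on the model constants $C,\beta,\mu,\eta,\sigma,d,\alpha$. They never depend on $K$, $q$, or $\pi$, and they depend on $n$ only when $n$ is declared fixed. Throughout, $0<\beta<\infty$ and $K\ge3$.

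### 2.2. Problem Setup

Device $k$ holds samples $Z_1^{(k)},\dots,Z_{n_k}^{(k)}$ from $P_k$, and all samples are independent. Given a loss $\ell$, its target $\theta_k^*\in\mathbb R^d$ minimizes $L_k(\theta)=\mathbb E\ell(\theta,Z_1^{(k)})$, and $\widehat L_k$ is the empirical version of $L_k$. Let $\Theta^*=(\theta_1^*,\dots,\theta_K^*)$. We use the assumptions of Zhao et al. (2023).

**Assumption 1 (Loss function)** *For every $z$, the function $\ell(\cdot,z)$ is $\mu$-strongly convex and has an $\eta$-Lipschitz gradient. We write $\kappa=\eta/\mu$.*

**Assumption 2 (Gradient noise)** *For all $\theta$ and $k$, $\mathbb E\|\nabla\ell(\theta,Z_1^{(k)})-\nabla L_k(\theta)\|^2\le\sigma^2$.*

**Assumption 3 (Local sample size)** *Every $n_k$ equals $n$.*

In the *Gaussian model*, $P_k=N(\theta_k^*,\sigma^2I_d)$ and $\ell(\theta,z)=\|\theta-z\|^2/2$. Assumptions 1 and 2 then hold with $\mu=\eta=1$ and with $d\sigma^2$ in place of $\sigma^2$.

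A *neighboring structure* is a table $\pi$ whose $k$th row is a permutation of $[K]$ starting with $k$. We write $\mathcal P(\pi)$ for the set of $\Theta^*$ satisfying (1). A *weight matrix* $W=(w_{kj})$ has nonnegative entries and unit row sums, and the weighted M-estimator $\widehat\theta_k^{(W)}$ minimizes $\sum_jw_{kj}\widehat L_j$. FedKNN uses the matrix $W^{(m)}$ that gives weight $1/m$ to the first $m$ entries of each list. We set

$$m_*=\big\lceil K(nK)^{-1/(2\beta+1)}\big\rceil .$$

If $K^{2\beta}\ge n$, then $(m_*/K)^{2\beta}\asymp1/(m_*n)\asymp\psi$. Otherwise $1/n<\psi$, and the local estimator already has error $O(\psi)$.

## 3. Pruned Weighted M-Estimators

The bias term in Theorem 1 of Zhao et al. (2023) is $\sum_jw_{kj}\|\theta_j^*-\theta_k^*\|^2$, which a few distant neighbors can dominate. We work instead with the following condition.

**Definition 1 (Reliable weights)** *Let $B_k=\{j:\|\theta_j^*-\theta_k^*\|>r\}$ be the set of wrong neighbors of $k$ at radius $r$. The matrix $W$ is $(r,\alpha)$-reliable if $\sum_{j\in B_k}w_{kj}\le\alpha$ for every $k$.*

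We measure variance by $v=\max_k\sum_jw_{kj}^2/n_j$. Given $W$ and a number of rounds $T$, **FedPrune** proceeds as follows.

1. Independently assign each sample to fold $s\in[T]$ with probability $p_s=1/\{s(s+1)\}$, and discard it with the remaining probability.

2. Device $k$ gives weight $w_{kj}/(n_jp_s)$ to each sample of device $j$ in fold $s$. If some device gives total weight less than $1/2$ to some fold, return the local estimators. Otherwise set $x_k=0$ for all $k$.

3. For $s=T,\dots,1$, update all devices simultaneously. Let $R_k$ be the smallest radius such that the devices $j$ with $\|x_j-x_k\|\le R_k$ carry at least half of the weight that $k$ gives to fold $s$. Replace $x_k$ by the minimizer of the weighted loss over the fold-$s$ samples of these devices.

4. Return $\widehat\theta_k=x_k$.

Nothing is pruned in the first round. The procedure does not use $r$, $\sigma$, $\mu$, or $\eta$.

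**Theorem 1** *Let Assumptions 1 and 2 hold, and let $W$ be $(r,\alpha_0)$-reliable with $\alpha_0=1/(800\kappa)$. Put $D=\max_{j,k}\|\theta_j^*-\theta_k^*\|$. Then, for every $k$, FedPrune satisfies*

$$\Big\|\big(\|\widehat\theta_k-\theta_k^*\|-2\sqrt\kappa\,r\big)_+\Big\|_{L^2}\le\frac{64\sigma\sqrt v}{\mu}+\Big(\sqrt\kappa D+\frac\sigma\mu\Big)\zeta,\tag{2}$$

*where $\zeta=2^{1-T}+\sqrt{2KT}\exp\{-\alpha_0^2/(4T^4v)\}$.*

The remainder $\zeta$ is negligible when $T$ is logarithmic in $nK$ and $1/v$ is a positive power of $nK$. The squared error is then of order $\kappa r^2+\sigma^2v/\mu^2$, as if there were no wrong neighbors.

The reason is that pruning need not identify the wrong neighbors. If all current estimates have error about $\delta$, a wrong neighbor that survives pruning has its parameter within $O(r+\delta)$ of $\theta_k^*$. The survivors have small total weight, so they add only $O(r)$ plus a fraction of $\delta$ to the next error. This argument uses the accuracy of the wrong neighbors' own estimates, which is where their lists enter.

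## 4. Optimal Aggregation with Misplaced Neighbors

### 4.1. Lists with Errors

**Definition 2 (Misplaced entries)** *For $q\in\{0,\dots,K\}$, let $\mathcal P_q(\pi)$ be the union of $\mathcal P(\pi')$ over all neighboring structures $\pi'$ that differ from $\pi$ in at most $q$ positions of each row.*

The learner is given $\pi$, while (1) holds for the unknown $\pi'$. The errors are adversarial and may all be at the top of the lists. The space $\mathcal P_0(\pi)$ is the parameter space of Zhao et al. with known structure, and $\mathcal P_K(\pi)$ is their space with unknown structure.

### 4.2. An Estimator That Adapts to the Number of Errors

The matrix $W^{(m)}$ meets the condition of Theorem 1 once $m\ge q/\alpha_0$. Since $q$ is unknown, we let the long lists restrain the short ones, in the spirit of Lepskii (1991).

Let $m_l=(2^lm_*)\wedge K$ for $l=0,\dots,\bar l$, where $\bar l$ is the first index with $m_{\bar l}=K$. Put $\rho_l=2\sqrt\kappa\,C(m_l/K)^\beta$. For device $k$, let $\widehat x_l$ be the output of FedPrune with $W^{(m_l)}$ and $T=1+\lceil\log_2(nK)\rceil$. Set $y_{\bar l}=\widehat x_{\bar l}$. For $l=\bar l-1,\dots,0$, let $y_l$ be the projection of $\widehat x_l$ onto the ball with center $y_{l+1}$ and radius $2\rho_{l+1}$. The output is $\widehat\theta_k=y_0$.

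**Theorem 2** *Let Assumptions 1–3 hold and let $K^{2\beta}\ge n$. For every $\pi$, $q$, $\Theta^*\in\mathcal P_q(\pi)$, and $k$,*

$$\mathbb E\|\widehat\theta_k-\theta_k^*\|^2\lesssim\psi+(q/K)^{2\beta}.$$

Thus a number of errors of the same order as the entire optimal neighborhood, $q\asymp m_*$, leaves the rate unchanged.

### 4.3. Minimax Lower Bounds

**Theorem 3 (Minimax lower bound)** *In the Gaussian model under Assumption 3, for every $q$ and $k$ there is a $\pi$ such that*

$$\inf_{\widehat\theta_k}\sup_{\Theta^*\in\mathcal P_q(\pi)}\mathbb E\|\widehat\theta_k-\theta_k^*\|^2\gtrsim\big\{\psi+(q/K)^{2\beta}\big\}\wedge\frac1n .$$

The local estimator has error $O(1/n)$, so Theorems 2 and 3 determine the minimax rate, for the least favorable $\pi$, for all $n$, $K$, and $q$.

FedPrune differs from FedKNN in two ways: its weights depend on the data, and they depend on other devices' lists. Both are necessary. Call an estimator of $\theta_k^*$ *row-wise* if it depends on $\pi$ only through row $k$. It may use the data of all devices in any way.

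**Theorem 4 (Suboptimality of fixed weights and row-wise estimators)** *Consider the Gaussian model under Assumption 3. Fix $n$ and $a\in(0,1)$, let $q=\lfloor K^a\rfloor$, and let $K$ be sufficiently large.*

*(i) There is a $\pi$ such that every deterministic weight matrix $W$ satisfies*

$$\sup_{\Theta^*\in\mathcal P_q(\pi)}\mathbb E\|\widehat\theta_k^{(W)}-\theta_k^*\|^2\gtrsim(q/K)^{2\beta(\beta+1)/(2\beta+1)}.$$

*(ii) Every row-wise estimator satisfies*

$$\max_\pi\sup_{\Theta^*\in\mathcal P_q(\pi)}\mathbb E\|\widehat\theta_k-\theta_k^*\|^2\gtrsim(q/K)^{2\beta/(\beta+1)}(\log K)^{-2\beta}.$$

Up to logarithmic factors, a row-wise estimator can therefore keep the rate $\psi$ only for $q\lesssim\sqrt{m_*}$, compared with $q\lesssim m_*$ in Theorem 2. For example, take $\beta=1$ and $q\asymp K^{2/3}$. The minimax rate is $K^{-2/3}$. Fixed weights achieve at best $K^{-4/9}$, and row-wise estimators at best $K^{-1/3}/\log^2K$.

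## 5. The Breakdown Point

We now let errors occur at every scale and ask how large their proportion can be.

**Definition 3 (Quantile smoothness)** *For $\alpha\in[0,1)$, let $\mathcal Q_\alpha(\pi)$ be the set of $\Theta^*$ such that, for all $k,m\in[K]$,*

$$\#\big\{j\le m:\|\theta^*_{\pi(k,j)}-\theta_k^*\|>C(m/K)^\beta\big\}\le\alpha m .$$

Equivalently, each $W^{(m)}$ is $(C(m/K)^\beta,\alpha)$-reliable. We have $\mathcal Q_0(\pi)=\mathcal P(\pi)$. For $\alpha<1/2$, taking $m=K$ shows that $D\le2C$. Theorem 1 and the local estimator therefore give the rate $\psi\wedge n^{-1}$ when $\alpha\le\alpha_0$. To reach $1/2$ we need an update in which a wrong neighbor has essentially no more influence than a correct one.

Consider the Gaussian model. Given $W$, a radius $r$, and a margin $\gamma\in(0,1/2]$, set

$$\tau=\frac\gamma6,\qquad\Lambda=\log\frac{18}\gamma,\qquad T=\Big\lceil\frac2\tau\log\frac ev\Big\rceil,\qquad\delta_0^2=\frac{\Lambda}{\tau^4}\Big(\frac{r^2}d+\sigma^2v\Big),\qquad\delta_s=\frac{\delta_0}{(1-\tau)^s}.$$

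In this section let $p_s=\tau(1-\tau)^{s-1}$ for $s\in[T]$ and $p_{T+1}=(1-\tau)^T$. The estimator **FedVote** rotates all data by one uniformly random orthogonal matrix, treats each coordinate separately as follows, and rotates back. Write $\theta_j$ for the coordinate of the rotated $\theta_j^*$ under consideration.

1. Using auxiliary Gaussian noise, split each local sample mean into independent variables $Y_j^{(s)}\sim N(\theta_j,\sigma^2/(n_jp_s))$, $s\in[T+1]$, as described in Appendix A.3. Set $x_j=Y_j^{(T+1)}$.

2. For $s=T,\dots,1$, update all devices simultaneously by

$$x_k\leftarrow x_k+\tau\delta_s\operatorname{sgn}\Big(\sum_jw_{kj}g_{kj}\Big),\qquad g_{kj}=\begin{cases}\operatorname{sgn}(x_j-x_k)&\text{if }|x_j-x_k|>3\tau\delta_s,\\[2pt](Y_j^{(s)}-x_j)/\delta_s&\text{otherwise.}\end{cases}$$

To see the idea, suppose that all errors are at most $\delta_s$. Only a device whose error is nearly $\delta_s$ has to move in the right direction, so suppose that $x_k$ is too low by nearly $\delta_s$. No correct neighbor can then have a noticeably lower estimate. Those with higher estimates vote $+1$. Those with similar estimates are also too low by nearly $\delta_s$, so their residuals vote nearly $+1$ on average. A wrong neighbor is within $\delta_s$ of its own parameter, so it votes at least $-1$ on average. The majority wins.

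**Theorem 5** *In the Gaussian model, if $W$ is $(r,1/2-\gamma)$-reliable, then for every $k$ FedVote satisfies*

$$\mathbb E\|\widehat\theta_k-\theta_k^*\|^2\le4\Big(\frac6\gamma\Big)^4\log\Big(\frac{18}\gamma\Big)\big(r^2+d\sigma^2v\big).$$

The bound depends neither on $K$ nor on how far away the wrong neighbors are. It requires no symmetry of $W$, no cluster structure, and no separation between correct and wrong neighbors.

**Theorem 6 (Breakdown point)** *In the Gaussian model under Assumption 3, for every $k$,*

$$\max_\pi\inf_{\widehat\theta_k}\sup_{\Theta^*\in\mathcal Q_\alpha(\pi)}\mathbb E\|\widehat\theta_k-\theta_k^*\|^2\asymp\begin{cases}\psi\wedge n^{-1}&\text{if }\alpha<1/2,\\ n^{-1}&\text{if }\alpha\ge1/2.\end{cases}\tag{3}$$

*For $\alpha\ge1/2$, the lower bound also holds for the error averaged over devices. Moreover, for fixed $n$, fixed $\alpha>0$, and sufficiently large $K$, every row-wise estimator satisfies*

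$$\max_\pi\sup_{\Theta^*\in\mathcal Q_\alpha(\pi)}\mathbb E\|\widehat\theta_k-\theta_k^*\|^2\gtrsim(\log K)^{-2\beta-2}.\tag{4}$$

With one percent of wrong neighbors, a device that reads only its own list converges at best polylogarithmically in $K$. With forty-nine percent, a device that reads all lists keeps the error-free polynomial rate.

The threshold $1/2$ is not special to Gaussian data or to well-conditioned losses.

**Proposition 7** *Let Assumptions 1–3 hold, let $\alpha<1/2$, and let $R$ be a known constant. For every $\pi$ there is an estimator such that, for all $\Theta^*\in\mathcal Q_\alpha(\pi)$ with $\max_k\|\theta_k^*\|\le R$,*

$$\frac1K\sum_{k=1}^K\mathbb E\|\widehat\theta_k-\theta_k^*\|^2\lesssim\Big(\frac{\log^2K}{nK}\Big)^{2\beta/(2\beta+1)},$$

*where the hidden constant also depends on $R$.*

The proof gives a second explanation of self-correction. If a majority of each list of length $m$ is correct, then about $(K/m)\log K$ of the parameters approximately determine all the others.

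## 6. Discussion and Future Work

We have shown that a neighboring structure is far more tolerant of errors than any one of its rows. The minimax rate interpolates between the cases of known and unknown structure, and a fixed majority of correct neighbors is enough to retain the error-free rate for Gaussian means.

Three questions remain open. First, for general losses our guarantee for each individual device requires $\alpha\le\alpha_0$. Between $\alpha_0$ and $1/2$ we control only the average error, with a logarithmic loss and an exhaustive search. Second, we do not claim that the dependence on $\gamma$ in Theorem 5 is sharp, so the behavior near the threshold is undetermined. Third, we assume that $C$ and $\beta$ are known. Adapting to $\beta$ and $q$ together is delicate: when a short and a long list disagree, uncertainty about $\beta$ favors the short one, while uncertainty about $q$ favors the long one.

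## Appendix A. Upper Bounds

### A.1. Proof of Theorem 1

We first record a version of Theorem 1 of Zhao et al. (2023) with $\kappa$ in place of $\kappa^2$.

**Lemma 8** *Let $Z_i\sim P_{j(i)}$ be independent, and let $\lambda_i\ge0$ be fixed weights summing to one. Let $\widehat\theta$ minimize $\widehat F=\sum_i\lambda_i\ell(\cdot,Z_i)$, and let $\bar\theta$ minimize $F=\mathbb E\widehat F$. Then, for every $y$,*

$$\mathbb E\|\widehat\theta-\bar\theta\|^2\le\frac{\sigma^2}{\mu^2}\sum_i\lambda_i^2,\qquad\|\bar\theta-y\|^2\le\kappa\sum_i\lambda_i\|\theta^*_{j(i)}-y\|^2 .$$

**Proof** Strong convexity gives $\mu\|\widehat\theta-\bar\theta\|\le\|\nabla\widehat F(\bar\theta)\|$. This gradient has mean zero and variance at most $\sigma^2\sum_i\lambda_i^2$, which proves the first bound. For the second,

$$\frac\mu2\|y-\bar\theta\|^2\le F(y)-F(\bar\theta)\le\sum_i\lambda_i\big\{L_{j(i)}(y)-L_{j(i)}(\theta^*_{j(i)})\big\}\le\frac\eta2\sum_i\lambda_i\|y-\theta^*_{j(i)}\|^2.\qquad\blacksquare$$

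**Proof of Theorem 1** Put $\rho=2\sqrt\kappa\,r$.

(i) *The split.* Call the split *balanced* if, for all $k$ and $s$, device $k$ gives fold $s$ total weight at least $1/2$, of which at most $2\alpha_0$ goes to $B_k$. These two sums have means $1$ and at most $\alpha_0$. Each is a sum of independent terms whose squared ranges total at most $v/p_s^2\le4T^4v$. By Hoeffding's inequality,

$$\mathbb P(\text{not balanced})\le2KT\exp\{-\alpha_0^2/(2T^4v)\}.\tag{5}$$

Given any split, the output is either a local estimator or a weighted M-estimator whose weights are independent of the samples it uses. By Lemma 8, its conditional $L^2$ error is at most $\sqrt\kappa D+\sigma/\mu$. From now on we condition on a balanced split.

(ii) *One round.* At the start of round $s$, let

$$u_j=(\|x_j-\theta_j^*\|-\rho)_+,\qquad U_s=\max_j\|u_j\|_{L^2}.$$

Define $U_0$ in the same way for the output. Fix $k$. Let $a_j$ be the fraction of its fold-$s$ weight that $k$ gives to device $j$, so that $\sum_{j\in B_k}a_j\le4\alpha_0\le1/4$. Put $\bar u=(\sum_ja_ju_j^2)^{1/2}$, and note that $\|\bar u\|_{L^2}\le U_s$.

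By the minimality of $R_k$, the devices with $\|x_j-x_k\|\ge R_k$ have $a$-weight at least $1/2$. Those outside $B_k$ have weight at least $1/4$, so one of them has $u_j\le2\bar u$. The triangle inequality through this device gives

$$R_k\le r+2\rho+u_k+2\bar u .$$

Every retained device $j$ therefore satisfies

$$\|\theta_j^*-\theta_k^*\|\le r+\mathbf 1\{j\in B_k\}\,(4\rho+u_j+2u_k+2\bar u).\tag{6}$$

Normalize the weights of the retained samples to sum to one. Device $j$ then has weight at most $2a_j$, and each of its samples has weight at most $4w_{kj}/(n_jp_s)$. These weights depend only on earlier folds, so Lemma 8 applies conditionally on those folds. By (6) and Minkowski's inequality, the population minimizer $\bar\theta$ satisfies

$$\|\bar\theta-\theta_k^*\|\le\sqrt\kappa\,r+4\rho\sqrt{8\alpha_0\kappa}+\Big\{\kappa\sum_{j\in B_k}2a_j(u_j+2u_k+2\bar u)^2\Big\}^{1/2}.$$

Since $\sqrt{8\alpha_0\kappa}=1/10$, the first two terms sum to at most $\rho$, and the last has $L^2$ norm at most $5U_s/10$. The squared sample weights sum to at most $16v/p_s^2$. Hence

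$$U_{s-1}\le\frac{U_s}2+\frac{4\sigma\sqrt v}{\mu p_s}.\tag{7}$$

(iii) *Iteration.* For the first round, Lemma 8 directly gives $U_{T-1}\le\sqrt\kappa D+4\sigma\sqrt v/(\mu p_T)$. Apply (7) to the remaining rounds. Since $\sum_{s\ge1}2^{1-s}s(s+1)=16$,

$$U_0\le2^{1-T}\sqrt\kappa D+64\sigma\sqrt v/\mu .$$

Adding the contribution of unbalanced splits from (i) proves (2). $\blacksquare$

### A.2. Proof of Theorem 2

**Proof** On $\mathcal P_q(\pi)$ we have $D\le C$. The matrix $W^{(m)}$ is $(C(m/K)^\beta,q/m)$-reliable, and $W^{(K)}$ is $(C,0)$-reliable. Let $h$ be the smallest index with $m_h\ge(q/\alpha_0)\wedge K$. Then Theorem 1 applies at every level $l\ge h$, and $m_h\le m_*\vee(2q/\alpha_0)$.

At each level $v=1/(m_ln)\le\psi$, so our choice of $T$ gives $\zeta\lesssim1/(nK)$. For $l\ge h$, let $u_l=(\|\widehat x_l-\theta_k^*\|-\rho_l)_+$. By (2),

$$\sum_{l\ge h}\|u_l\|_{L^2}\lesssim\sum_l\frac1{\sqrt{m_ln}}+\frac{\bar l+1}{nK}\lesssim\sqrt\psi .$$

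For $h\le l<\bar l$, the definition of the projection and $\rho_l\le\rho_{l+1}$ give

$$\|y_l-\widehat x_l\|=\big(\|y_{l+1}-\widehat x_l\|-2\rho_{l+1}\big)_+\le\|y_{l+1}-\widehat x_{l+1}\|+u_{l+1}+u_l .$$

Consequently $\|y_h-\theta_k^*\|\le\rho_h+2\sum_{l\ge h}u_l$. Whatever the estimates below level $h$ are, the projections ensure that $\|y_0-y_h\|\le2\sum_{l\le h}\rho_l\lesssim\rho_h$. Finally, $\rho_h^2\lesssim\psi+(q/K)^{2\beta}$. $\blacksquare$

### A.3. Proof of Theorem 5

**Proof** The splitting step is a standard Gaussian construction. Let $\bar Z_j$ be the local mean in the chosen coordinate. Draw independent $\varepsilon_{js}\sim N(0,\sigma^2/(n_jp_s))$ and set

$$Y_j^{(s)}=\bar Z_j+\varepsilon_{js}-\sum_{t=1}^{T+1}p_t\varepsilon_{jt}.$$

Since $\sum_tp_t=1$, conditionally on the rotation these variables are jointly Gaussian and uncorrelated, with the stated means and variances.

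At the start of round $s$, let

$$e_j=\theta_j-x_j,\qquad z_j=(e_j/\delta_s)^2\,\mathbf 1\{|e_j|>\delta_s\},\qquad\Phi_s=\max_j\mathbb Ez_j .$$

Define $\Phi_0$ in the same way for the output, using $\delta_0$. Expectations include the rotation. Fix $k$ and $s$, and write $\delta=\delta_s$.

(i) *The vote without noise.* Let $\bar g_j$ be $g_{kj}$ with $Y_j^{(s)}$ replaced by $\theta_j$. Let $o_j=\mathbf 1\{j\notin B_k,\ |\theta_j-\theta_k|>\tau\delta\}$. Suppose that $(1-2\tau)\delta<e_k\le\delta$.

If $j\notin B_k$ and $z_j=o_j=0$, then

$$x_j-x_k=(\theta_j-\theta_k)-e_j+e_k>-3\tau\delta .$$

If $x_j-x_k>3\tau\delta$, then $\bar g_j=1$. Otherwise $|x_j-x_k|\le3\tau\delta$, and the same identity gives $\bar g_j=e_j/\delta\ge1-6\tau=1-\gamma$.

For every $j$ we also have $\bar g_j\ge-(1\vee z_j)$, and $z_j$ is either zero or greater than one. In all cases, therefore,

$$\bar g_j\ge1-\gamma-2z_j-2o_j\quad(j\notin B_k),\qquad\bar g_j\ge-1-2z_j\quad(j\in B_k).$$

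Since $B_k$ has weight at most $1/2-\gamma$,

$$\sum_jw_{kj}\bar g_j\ge\gamma-2\sum_jw_{kj}(z_j+o_j).\tag{8}$$

The case $-\delta\le e_k<-(1-2\tau)\delta$ is symmetric.

(ii) *The failure probability.* Let $\xi=\sum_jw_{kj}(g_{kj}-\bar g_j)$, and define the event

$$\mathcal F=\Big\{\sum_jw_{kj}(z_j+o_j)\ge\gamma/4\Big\}\cup\big\{|\xi|\ge\gamma/2\big\}.$$

The definitions give $\delta_s^2\ge2\tau s\delta_0^2$ and $p_s\delta_s^2\ge\tau^2s\delta_0^2$. Given the rotation and the earlier rounds, $\xi$ is centered Gaussian with variance at most $\sigma^2v/(p_s\delta^2)\le\tau^2/(\Lambda s)$. Thus $\mathbb P(|\xi|\ge\gamma/2)\le2e^{-\Lambda s}$.

A coordinate of a uniform unit vector exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$. Hence

$$\mathbb Eo_j\le2\exp\{-d\tau^2\delta^2/(2r^2)\}\le2e^{-\Lambda s},$$

with $o_j=0$ if $r=0$. Markov's inequality now gives

$$\mathbb P(\mathcal F)\le\frac4\gamma\big(\Phi_s+2e^{-\Lambda s}\big)+2e^{-\Lambda s}.$$

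(iii) *One round.* Let $z_k'$ be the value of $z_k$ after the update, computed with $\delta_{s-1}=(1-\tau)\delta$. The update has size at most $\tau\delta$, and $\{(1+\tau)/(1-\tau)\}^2\le2$. There are three cases.

- If $|e_k|\le(1-2\tau)\delta$, then $z_k'=0$.
- If $(1-2\tau)\delta<|e_k|\le\delta$, then $z_k'\le2$. Outside $\mathcal F$, (8) shows that the step has the correct sign, so $z_k'=0$.
- If $|e_k|>\delta$, then $z_k'\le2z_k$.

Therefore $z_k'\le2z_k+2\cdot\mathbf 1_{\mathcal F}$. Using $\gamma\le1/2$, we obtain

$$\Phi_{s-1}\le\frac9\gamma\big(\Phi_s+2e^{-\Lambda s}\big).\tag{9}$$

(iv) *Iteration.* Initially $e_j$ is centered Gaussian. By the choice of $T$,

$$t^2:=\frac{\delta_T^2}{\operatorname{Var}(e_j)}\ge\Lambda\tau^{-4}ve^{\tau T}\ge\Lambda\tau^{-4}e^{\tau T/2}\ge4\Lambda T .$$

The Cauchy–Schwarz inequality gives $\mathbb Ez_j\le\sqrt6\,t^{-2}e^{-t^2/4}\le e^{-\Lambda T}$. Since $(9/\gamma)e^{-\Lambda}=1/2$, iterating (9) yields

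$$\Phi_0\le2^{-T}+2\sum_{s\ge1}2^{-s}\le3 .$$

Each coordinate thus has mean squared error at most $\delta_0^2(1+\Phi_0)\le4\delta_0^2$. Summing over the $d$ coordinates proves the theorem. $\blacksquare$

### A.4. Proof of Proposition 7

**Proof** We construct a small net by sampling, an idea used for dense graph problems by Arora et al. (1999). We then select from the net by a truncated min–max criterion like that of Audibert and Catoni (2011).

Let $\gamma=1/2-\alpha$ and $m=\lceil K\{\log^2K/(nK)\}^{1/(2\beta+1)}\rceil\le K$. If the quantity being rounded is below one, the local estimator satisfies the claim. Otherwise put $r=C(m/K)^\beta$. It then suffices to obtain an average error of order $r^2+\log^2K/(mn)$.

(i) *A net.* Fix $\Theta$ in the class. Form $S\subset[K]$ by including each device independently with probability $p=1\wedge\{\log(4K)/(\gamma^2m)\}$. Give each of the first $m$ neighbors $j$ of $k$ the sign $s_j=1$ if $\|\theta_j-\theta_k\|\le r$, and $s_j=-1$ otherwise. Then $\sum_js_j\ge2\gamma m$. Let $V_k$ be the sum of the signs of those neighbors that lie in $S$. Using $e^x-1\le x+x^2$ for $|x|\le1$,

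$$\mathbb P(V_k\le0)\le\mathbb Ee^{-\gamma V_k}\le\exp\Big\{p\sum_j(e^{-\gamma s_j}-1)\Big\}\le e^{-p\gamma^2m}.$$

If $p<1$, the last quantity equals $1/(4K)$. If $p=1$, then $V_k>0$ surely. By a union bound and Markov's inequality, there is a set $S$ with $|S|\le2pK$ and $V_k>0$ for all $k$.

Partition the ball of radius $R$ into $N_0\le(1+2R\sqrt d/r)^d$ cells of diameter at most $r$. Label $\Theta$ by one such set $S$ and by the cells containing $\theta_j$ for $j\in S$. Suppose that $\Theta$ and $\Theta'$ have the same label. For each $k$, their two strict majorities among the sampled neighbors intersect, so $\|\theta_k-\theta_k'\|\le3r$. Choosing one representative for each label gives a set $\mathcal N$ with

$$\log|\mathcal N|\le2pK\log(1+KN_0)\lesssim(K/m)\log^2K .$$

(ii) *Selection.* The function $\varphi(x)=\operatorname{sgn}(x)\log(1+|x|+x^2/2)$ is odd and satisfies $e^{\varphi(x)}\le1+x+x^2/2$. Put $V=\sigma^2+4\eta^2R^2$ and $\lambda=\mu/(4V)$. Define

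$$H(\Theta,\Theta')=\sum_{j,i}\varphi\Big(\lambda\big\{\ell(\theta_j,Z_i^{(j)})-\ell(\theta_j',Z_i^{(j)})\big\}\Big),\qquad\widehat\Theta\in\arg\min_{\Theta\in\mathcal N}\max_{\Theta'\in\mathcal N}H(\Theta,\Theta').$$

Integrating the gradient along a segment shows that each loss difference has second moment at most $V\|\theta_j-\theta_j'\|^2$. Let $\Theta^0$ be the representative of $\Theta^*$, and let $Q(\Theta)=\|\Theta-\Theta^*\|_F^2$, so that $Q(\Theta^0)\le9Kr^2$. By independence and Assumption 1,

$$\log\mathbb Ee^{H(\Theta^0,\Theta)}\le\frac{n\lambda}2\big\{\eta Q(\Theta^0)-\mu Q(\Theta)\big\}+n\lambda^2V\big\{Q(\Theta^0)+Q(\Theta)\big\}\le n\lambda\Big\{\eta Q(\Theta^0)-\frac\mu4Q(\Theta)\Big\}.$$

Let $M=\max_{\Theta\in\mathcal N}\{H(\Theta^0,\Theta)+n\lambda\mu Q(\Theta)/4\}$. Jensen's inequality gives $\mathbb EM\le n\lambda\eta Q(\Theta^0)+\log|\mathcal N|$. By the antisymmetry of $H$ and the definition of $\widehat\Theta$,

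$$\frac{n\lambda\mu}4Q(\widehat\Theta)\le M+H(\widehat\Theta,\Theta^0)\le M+\max_{\Theta'\in\mathcal N}H(\Theta^0,\Theta')\le2M .$$

Thus $\mathbb EQ(\widehat\Theta)/K\lesssim r^2+\log^2K/(mn)$. $\blacksquare$

## Appendix B. Lower Bounds

### B.1. Setup

All parameters below are multiples of the first coordinate vector, and we write them as scalars. We use Le Cam's two-point bound in the following form. If $n\|\Theta-\Theta'\|_F^2\le\sigma^2$, then by Pinsker's inequality the two data distributions have total variation distance at most $1/2$. Every estimator then satisfies

$$\tfrac12\mathbb E_\Theta\|\widehat\theta_k-\theta_k\|^2+\tfrac12\mathbb E_{\Theta'}\|\widehat\theta_k-\theta_k'\|^2\ge|\theta_k-\theta_k'|^2/16.\tag{10}$$

### B.2. Proof of Theorem 3

**Proof** It suffices to prove the bounds $\psi\wedge n^{-1}$ and $(q/K)^{2\beta}\wedge n^{-1}$ separately, each for some $\pi$. In both cases we take a block $S\ni k$ of size $m\le K/2$. Each device lists its own block, $S$ or $S^c$, first.

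(i) Let $m=m_*\wedge\lfloor K/2\rfloor\ge m_*/3$ and $\Delta=C(m/K)^\beta\wedge(\sigma/\sqrt{mn})$. Compare $\Theta=0$ with the parameter that equals $\Delta$ on $S$ and zero elsewhere. Both lie in $\mathcal P(\pi)$, and (10) gives a lower bound of order $\Delta^2\gtrsim\psi\wedge n^{-1}$.

(ii) For $q\ge1$, let $m=q\wedge\lfloor K/2\rfloor\ge q/3$ and $\Delta=C\{m/(2K)\}^\beta\wedge(\sigma/\sqrt n)$. Divide $S\setminus\{k\}$ into two parts of size at least $\lfloor(m-1)/2\rfloor$. Give one part the value $\Delta$, give the other part and $S^c$ the value zero, and let $\theta_k\in\{0,\Delta\}$.

For a device in $S$, reorder the first $m\le q$ entries of its list so that those sharing its value come first. The first different value then occurs at a position of at least $m/2$, so (1) holds for the reordered list. The lists in $S^c$ satisfy (1) as they stand. Both parameters therefore lie in $\mathcal P_q(\pi)$, and (10) gives the second bound. $\blacksquare$

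### B.3. Proof of Theorem 4

Take $k=1$ and $\pi(1,j)=j$. Throughout this subsection $K$ is sufficiently large.

**Proof of part (i)** Let $t=\lfloor q/2\rfloor$ and $J=\lceil(K/q)^{\beta/(2\beta+1)}\rceil$. Then $J\ge2$ and $J^2t\le K/4$. Form groups $S_1,\dots,S_J$ by giving each group $t$ of the devices $2,\dots,Jt+1$ and a nearly equal share of the last $\lfloor K/2\rfloor$ devices. Let $S_0=\{Jt+2,\dots,\lceil K/2\rceil\}$. Every group has at least $K/(4J)$ members. Each device other than device 1 lists its own group first.

Let $\Theta^{(i)}$ equal $\Delta_i$ on $S_i$ and zero elsewhere, where

$$\Delta_0=C(Jt/K)^\beta,\qquad\Delta_i=C(4J)^{-\beta}\quad(i\ge1).$$

Since $\Delta_0\le\Delta_1$, all rows other than the first satisfy (1). The first row satisfies (1) when $i=0$. When $i\ge1$, it does so after the $t$ early members of $S_i$ are swapped with late members of another group, which changes $2t\le q$ positions. Thus every $\Theta^{(i)}$ lies in $\mathcal P_q(\pi)$.

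In the Gaussian model, $\widehat\theta_1^{(W)}$ is the weighted average of the local means. If $w_{11}\ge1/3$, its variance is at least $\sigma^2/(9n)$. If $S_0$ has weight at least $1/3$, its bias under $\Theta^{(0)}$ is at least $\Delta_0/3$. Otherwise some $S_i$ with $i\ge1$ has weight at least $1/(3J)$, and its bias under $\Theta^{(i)}$ is at least $\Delta_i/(3J)$. The claim follows because $n$ is fixed and

$$\Delta_0\asymp\Delta_1/J\asymp(q/K)^{\beta(\beta+1)/(2\beta+1)}.\qquad\blacksquare$$

For part (ii) we use moment matching (Lepski et al., 1999), as is usual for mean-shift contamination. The additional step is to embed the construction in a configuration that satisfies federated smoothness.

**Lemma 9** *Let $N\ge1$ and $0<\Delta\le b/2$. There are distributions $G_0,G_1$ on $[-b,b]$ with the same first $N$ moments such that $G_h(\{h\Delta\})\ge1-N\Delta/b$ for $h=0,1$. Both are supported on $\{0,\Delta\}$ and a common set of at most $N+2$ further points.*

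**Proof** Consider polynomials $f$ of degree at most $N$, with the supremum norm on $[-b,b]$. Bernstein's inequality states that $|f'(y)|\le N\|f\|_\infty/\sqrt{b^2-y^2}$. The functional $f\mapsto f(\Delta)-f(0)$ therefore has norm at most $2N\Delta/b$.

The dual unit ball is the convex hull of the signed point evaluations. By Carathéodory's theorem, the functional is represented by a signed measure $\nu=\nu^+-\nu^-$ with at most $N+2$ atoms and total variation norm at most $2N\Delta/b$. Taking $f=1$ shows that $\nu^+$ and $\nu^-$ have the same mass $\omega\le N\Delta/b$. With $\delta_y$ denoting a point mass, set $G_0=(\delta_0+\nu^+)/(1+\omega)$ and $G_1=(\delta_\Delta+\nu^-)/(1+\omega)$. $\blacksquare$

**Proof of part (ii)** Let $N=\lceil\log K\rceil$ and $b=(C/2)\{8(N+2)\}^{-\beta}$. We will choose $\Delta\le b/2$ and $m\le\lceil K/2\rceil$ below.

*Two priors.* Under hypothesis $h\in\{0,1\}$, set $\theta_1=h\Delta$ and draw $\theta_2,\dots,\theta_m$ independently from $G_h$. Set $\theta_j=0$ for $m<j\le\lceil K/2\rceil$. The last $\lfloor K/2\rfloor$ devices form a reserve, which is the same under both hypotheses. It has at least $K/8$ devices at each of $0$ and $\Delta$, at least $K/\{8(N+2)\}$ at each further point of Lemma 9, and none elsewhere.

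Every value that occurs is shared by at least $K/\{8(N+2)\}$ devices, and all distances are at most $2b$. Sorting rows $2,\dots,K$ by true distance therefore makes them satisfy (1). We may choose these rows as a function of $\Theta$, because a row-wise estimator ignores them. Call $\Theta$ *admissible* if it belongs to the parameter space for the resulting $\pi$.

*Indistinguishability.* The local means are sufficient. Let $\phi$ be the density of $N(0,\sigma^2/n)$, and let $M_l$ be the difference between the $l$th moments of $G_0$ and $G_1$. By the Cauchy–Schwarz inequality and the Hermite expansion,

$$\|G_0*\phi-G_1*\phi\|_{\rm TV}^2\le\frac14\int\frac{(G_0*\phi-G_1*\phi)^2}{\phi}=\frac14\sum_{l>N}\frac{M_l^2}{l!}\Big(\frac n{\sigma^2}\Big)^l\le K^{-4}.$$

The last step uses $|M_l|\le2b^l$ and $nb^2/\sigma^2\le e^{-4}$. Devices $2,\dots,m$ thus contribute at most $1/K$ to the total variation distance between the hypotheses. Device 1 contributes $o(1)$ because $\Delta\to0$. The total is at most $1/4$.

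Suppose that $\Theta$ is admissible with probability at least $7/8$ under each prior, and let $\mathcal R$ be the worst-case risk of the estimator. Rounding the estimate to $0$ or $\Delta$ gives a test with each error probability at most $4\mathcal R/\Delta^2+1/8$. These two probabilities sum to at least $3/4$, so

$$\mathcal R\ge\Delta^2/16.\tag{11}$$

*Admissibility.* Set

$$x=\Big(\frac{qb}{32CNK}\Big)^{1/(\beta+1)},\qquad m=\lceil Kx\rceil,\qquad\Delta=Cx^\beta .$$

Since $q=\lfloor K^a\rfloor$, we have $1\le Kx\le K/4$ and $\Delta\le b/2$. The expected number of $j\le m$ with $\theta_j\ne\theta_1$ is at most $mN\Delta/b\le q/16$. With probability at least $7/8$ there are at most $q/2$ of them.

On this event, swap each of them in row 1 with a reserve device of value $\theta_1$. The first $m$ entries are then at distance zero from $\theta_1$. Later entries up to position $\lceil K/2\rceil$ are within $\Delta\le C(m/K)^\beta$, and the rest are within $2b\le C2^{-\beta}$. Hence $\Theta\in\mathcal P_q(\pi)$. Now (11) applies, with $\Delta^2\asymp(q/K)^{2\beta/(\beta+1)}N^{-2\beta}$. $\blacksquare$

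### B.4. Proof of Theorem 6

**Proof** The local estimator gives the upper bound $O(1/n)$ for every $\alpha$.

(i) Let $\alpha<1/2$. When $K^{2\beta}\ge n$, Theorem 5 with $W=W^{(m_*)}$, $r=C(m_*/K)^\beta$, and $\gamma=1/2-\alpha$ gives the upper bound $O(\psi)$. The lower bound is Theorem 3 with $q=0$, because $\mathcal P(\pi)\subset\mathcal Q_\alpha(\pi)$.

(ii) Let $\alpha\ge1/2$. Divide the devices into groups $A_0$ and $A_1$ of size $\lfloor K/3\rfloor$ and a remainder $U\ni k$. Devices in $A_0$ and $A_1$ list their own group first. Each device in $U$ lists itself, then members of $A_0$ and $A_1$ alternately, then the rest. Put $\Delta=C3^{-\beta}\wedge(\sigma/\sqrt n)$. Give $A_h$ the value $h\Delta$, and give the devices in $U$ independent uniform values in $\{0,\Delta\}$.

Every such parameter lies in $\mathcal Q_{1/2}(\pi)$. For $m>K/3$, no distance exceeds $C(m/K)^\beta$. For $m\le K/3$, a device in $A_0\cup A_1$ has no wrong neighbors among its first $m$, and a device in $U$ has at most $\lceil(m-1)/2\rceil\le m/2$.

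Apply (10) to a device in $U$, conditionally on all the other values. Its Bayes risk is at least $\Delta^2/16\gtrsim1/n$. This completes the proof of (3). Since $|U|\ge K/3$, it also proves the bound for the average error.

(iii) For (4), use the priors in the proof of Theorem 4(ii), now with $m=\lceil K/2\rceil$ and $\Delta=\alpha b/(8N)$. Rows $2,\dots,K$ satisfy Definition 3 because they satisfy (1). In row 1, prefixes longer than $m$ have no wrong neighbors, since $2b\le C2^{-\beta}$.

For the shorter prefixes, the indicators $\mathbf 1\{\theta_j\ne\theta_1\}$, $2\le j\le m$, are i.i.d. with mean at most $\alpha/8$. Their running averages form a nonnegative reverse martingale. By Doob's maximal inequality, all these averages are at most $\alpha$ with probability at least $7/8$. On this event $\Theta\in\mathcal Q_\alpha(\pi)$. Hence (11) applies, with $\Delta^2\asymp(\log K)^{-2\beta-2}$. $\blacksquare$
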